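# Learning Curves for Networks of Spiking Neurons: Depth-Independent Bounds for Step Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a fixed feedforward network of spiking neurons, each firing at most once, can be learned from $m$ independent noise-free examples. Let the network have $C$ connections, $p\ge1$ of them with programmable delays, and arbitrary programmable weights and thresholds. For rectangular pulses, and all other step pulses, we construct a learner whose expected error is asymptotically $O(p\log C/m)$ for every target and input distribution, whatever the depth. This is optimal in terms of $p$ and $C$, although the VC dimension can be quadratic in $C$. Before this rate sets in, the learner makes only $O(C^2\log C)$ additional mistakes in expectation, uniformly over all targets and distributions. It is not claimed to be efficient, and its hypotheses need not be networks. For continuous pulses that rise smoothly to a single peak, depth does matter: there are networks of depth $D$ on which every learner, for some fixed target and distribution, has error $\Omega(pD\log(C/D)/m)$ infinitely often.

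## 1. Introduction and Definitions

Neurons that communicate by timed spikes can store information in the transmission delays of their connections. How many training examples it takes to adjust these delays has been studied by means of the VC dimension. For rectangular pulses, Maass and Schmitt [10] found networks whose VC dimension is quadratic in the number of delays. Schmitt [12] proved the upper bound $O(CD\log(CD))$ for $C$ connections and depth $D$, and the lower bound $\Omega(CD)$. His lower bound needs programmable delays in the first layer only, so even layers without programmable parameters increase the VC dimension.

A class of VC dimension $\Delta$ can be learned from $m$ examples with expected error at most $\Delta/(m+1)$. This is optimal up to a constant factor if the target and the distribution may be chosen anew for each $m$ [6]. A learner that collects more and more examples, however, keeps facing the same target and the same distribution. The resulting learning curves were studied by Schuurmans [13], Antos and Lugosi [1], and Bousquet et al. [5]. It was shown in [4] that the best asymptotic coefficient of $1/m$ has the order of the Vapnik-Chervonenkis-Littlestone (VCL) dimension. We know of no earlier upper bound on this quantity for networks with programmable delays other than the VC dimension.

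Here, we show that for rectangular pulses the cost of depth is transient. The worst-case coefficient of $1/m$ is $\Theta(p\log C)$, where $p$ is the number of programmable delays. This replaces the coefficient $O(CD\log(CD))$ that follows from [12]. Depth, weights and thresholds together cause only $O(C^2\log C)$ further mistakes over the whole course of learning. The main step is a combinatorial bound on repeated shattering (Lemma 4), which in particular bounds the VCL dimension.

We also show that this result depends on the shape of the pulses. For the continuous postsynaptic potentials that rectangular pulses are meant to approximate, a factor $D$ can persist forever. Maass and Ruf [9] found that piecewise constant and piecewise linear pulses differ in computational power. Our results exhibit a statistical difference.

A *network of spiking neurons* is a directed acyclic graph with $C\ge2$ connections, no isolated nodes and one output node. Its *depth* is the length of a longest path. An *input* $x$ assigns to each input node a firing time in $\mathbb R\cup\{\infty\}$, where $\infty$ means that the node is silent. Each connection has a weight $w_i\in\mathbb R$ and a delay $d_i\ge0$, and each non-input node $v$ has a threshold $\theta_v>0$. The *potential* of $v$ is
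$$P_v(t)=\sum_i w_i\,h(t-t_i-d_i),$$
where the sum is over the incoming connections whose source fires, at time $t_i$. The node fires once, at the first time at which $P_v(t)\ge\theta_v$, and is silent if there is no such time. The network outputs 1 if its output node fires, and 0 otherwise. We write $\mathcal F$ for the set of functions obtained by varying the programmable parameters.

The *pulse* $h$ is a fixed function that vanishes for $t<0$. It is a *step pulse* if it is right-continuous and piecewise constant with finitely many jumps. The *rectangular pulse* of [10, 12] is the indicator function of $[0,1)$. We call $h$ *sloped* if it is continuous and nonnegative, tends to 0 at infinity, attains its maximum at a unique time $\tau>0$, and has a continuous positive derivative on $(0,\tau)$. Triangular pulses, the alpha function $te^{-t}$, and the pulses $e^{-at}-e^{-bt}$ with $0<a<b$ are sloped.

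A *task* consists of a target $f\in\mathcal F$ and a probability distribution on the inputs. A *learner* knows $\mathcal F$, receives $m$ independent inputs labelled by $f$, and returns an arbitrary $\{0,1\}$-valued hypothesis. Its *learning curve* $\varepsilon(m)$ on the task is the probability that this hypothesis errs on a further random input. Thus $\sum_{m=0}^{M-1}\varepsilon(m)$ is the expected number of *mistakes* made when $M$ labels are predicted one after another. The *learning coefficient* of the network is
$$\Gamma=\inf_{\text{learners}}\ \sup_{\text{tasks}}\ \limsup_{m\to\infty}\ m\,\varepsilon(m).$$

A *dichotomy* of a set is a $\{0,1\}$-valued function on it. A class *shatters* a finite set if it induces all its dichotomies, and its *VC dimension* is the largest size of a shattered set. We use the following variant of the trees of [4, 5]. In a *shattered tree* for a class, each inner node carries a nonempty finite set of inputs, its *batch*, and has one child for each dichotomy of the batch. For each maximal path from the root, some function of the class must agree with all dichotomies on that path.

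Logarithms are to base 2, and signs take the values $-,0,+$. We use the standard fact that $H$ affine functions on $\mathbb R^n$ have at most $(2H+1)^n$ sign vectors.

## 2. Upper Bounds

In this section $h$ is a step pulse with $\kappa$ jumps, and all constants depend on $\kappa$ only. Any of the weights and thresholds may be programmable.

**Theorem 1** *There is a constant $c$ with the following property. For each network with step pulses, $C$ connections and $p\ge1$ programmable delays there is a learner whose learning curve on every task satisfies*
$$\varepsilon(m)\le\frac{c\,p\log C+b_{\lfloor\log m\rfloor}}{m}\qquad\text{for all }m\ge1,$$
*where the numbers $b_k\ge0$ depend on the task and*
$$\sum_{k\ge0}b_k\le c\,C^2\log C .$$
*This holds for every depth.*

The idea is as follows. A deep network can read many digits of a delay by comparing it with sums of other delays. To read further digits later on, it needs such sums at a finer time scale, and with step pulses it cannot build them from time intervals supplied by the input. We show that the delays provide only $O(C)$ time scales and that each can be exploited only $O(C)$ times. The proof is divided into four lemmas.

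Let $N=C+\kappa$, and let $z\in\mathbb R^N$ list all delays and the jump points of $h$. As the parameters vary, $z$ stays in an affine subspace of dimension $p$. By a *form* we mean a linear function on $\mathbb R^N$ with integer coefficients. Let $\mathcal L$ be the set of forms whose coefficients have absolute value at most $C$. For an input $x$, let $T(x)$ be the set of differences $x_j-x_i$ of its finite components. It has at most $C^2$ elements.

**Lemma 2** *The assignments of weights and thresholds can be divided into $2^{O(C^2)}$ types such that the output on any input $x$ is determined by the type and by the signs of $\ell(z)-t$ for $\ell\in\mathcal L$ and $t\in T(x)$.*

**Proof.** The type records, for each node $v$, the signs of $\sum_i w_ic_i-\theta_v$ for all choices of the $c_i$ among the at most $\kappa+1$ values of $h$. For a node with $n_v$ incoming connections there are $2^{O(n_v^2)}$ possibilities, and $\sum_v n_v^2\le C^2$.

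We show by induction along the network that the given data determine whether a node fires and, if so, an expression for its firing time. These are the symbolic outputs of [12]. Each expression consists of an input time $x_i$ plus one delay and one jump point for each connection on some path.

Assume this for the predecessors of $v$. Then the times at which the pulses arriving at $v$ jump have expressions of the same kind. Comparing two of them amounts to finding the sign of $\ell(z)-(x_j-x_i)$ for some $\ell\in\mathcal L$. So we know their order, including ties, and hence the value of every pulse at each of them. The potential is zero before the first of these times and is constant from each one up to the next. The type therefore determines at which of them, if any, $v$ fires. $\square$

In particular, a shattered set of size $m$ satisfies $2^m\le2^{O(C^2)}(2mC^2|\mathcal L|+1)^N$. Since $|\mathcal L|=(2C+1)^N$, every batch of a shattered tree has size $C^{O(1)}$.

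Put $G=32N$. The next lemma is the pigeonhole argument of Siegel's lemma. It is used in a related way by Kane, Lovett and Moran [7].

**Lemma 3** *Let $\lambda_1,\dots,\lambda_{8N}$ be forms with coefficients of absolute value at most $G^5$. Then there is an index $j$ such that every seminorm satisfies*
$$\|\lambda_j\|\le\frac{G^2}{4}\max_{i<j}\|\lambda_i\|,$$
*where the empty maximum is $0$.*

**Proof.** There are more than $G^{8N}$ combinations $\sum_i n_i\lambda_i$ with $n_i\in\{0,\dots,G\}$. Their coefficients have absolute value at most $8NG^6=G^7/4$, so they represent at most $G^{7N}$ forms. Subtracting two equal combinations gives a nontrivial integer relation with coefficients of absolute value at most $G$. Let $j$ be the last index occurring in it. Then $\|\lambda_j\|\le G\sum_{i<j}\|\lambda_i\|$, and the sum has fewer than $G/4$ terms. $\square$

**Lemma 4** *Every finite shattered tree for $\mathcal F$ has a path from the root to a leaf whose batches $S_1,\dots,S_K$ satisfy*
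$$|S_1|+\dots+|S_K|\le O(C^2\log C)+K\cdot O(p\log C).$$

**Proof.** Give a leaf with batches $S_1,\dots,S_K$ on its path the mass $2^{-(|S_1|+\dots+|S_K|)}$. These masses sum to 1, and we have to find a leaf of large mass. For each leaf choose parameter values that realize its path. We refer to the leaf by the corresponding vector $z$. We shall shrink the set of leaves to a single one while keeping track of its mass.

*Time scales.* Let $\mathcal D=\{\ell-\ell':\ell,\ell'\in\mathcal L\}$. Classify the leaves by their type and by the signs of all forms
$$G^2\beta-u\beta',\qquad \beta,\beta'\in\mathcal D,\quad u\in\{0,1,\dots,G^4\}.\tag{1}$$
There are $2^{O(C\log C)}$ such forms and hence $2^{O(C^2\log C)}$ classes. Choose a class $A_0$ of mass at least $2^{-O(C^2\log C)}$. Below, an inequality between forms is understood to hold at every point of $A_0$. By (1), all points of $A_0$ order the forms of $\mathcal D$ in the same way, and hence also those of $\mathcal L$.

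Let $\gamma_1$ be a smallest positive form in $\mathcal D$. Let $\gamma_{j+1}$ be a smallest form in $\mathcal D$ exceeding $G^2\gamma_j$, as long as there is one. We call these forms the *scales*. Each positive $\beta\in\mathcal D$ *belongs to* a scale $\gamma$, in the sense that $\gamma\le\beta\le G^2\gamma$. Lemma 3, applied with the seminorm $|\lambda(z)|$ for some $z\in A_0$, shows that there are fewer than $8N$ scales. (This is a variant of a lemma of Goemans, see [11].)

*Refinements.* For a nonempty set $A\subseteq A_0$ and a scale $\gamma$ define the seminorm
$$\|\lambda\|_{A,\gamma}=\max_{z,z'\in A}\frac{|\lambda(z)-\lambda(z')|}{\gamma(z)+\gamma(z')} .$$
It does not increase when $A$ shrinks. Call the passage from $A$ to a nonempty subset $A'$ a *refinement* if there are a scale $\gamma$ and a form $\lambda$, with coefficients of absolute value at most $G^5$, such that
$$\|\lambda\|_{A,\gamma}>G^2/4\qquad\text{and}\qquad\|\lambda\|_{A',\gamma}\le1 .$$

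A decreasing chain of sets contains at most $64N^2$ refinements. Otherwise $8N$ of them use the same scale $\gamma$, with forms $\lambda_1,\dots,\lambda_{8N}$ in this order. Take $j$ from Lemma 3, and let $A$ be the set just before the refinement that uses $\lambda_j$. Then $\|\lambda_i\|_{A,\gamma}\le1$ for all $i<j$. Hence $\|\lambda_j\|_{A,\gamma}\le G^2/4$, a contradiction.

*Claim.* Let $A\subseteq A_0$ be nonempty and let $T$ be a set of at most $q$ real numbers, where $q\ge1$. Then at least one of the following holds.

(i) All signs of $\ell(z)-t$ with $\ell\in\mathcal L$ and $t\in T$ are constant on a subset that has at least a fraction $\frac12(32q^2G+1)^{-p}$ of the mass of $A$.

(ii) Some refinement retains at least a fraction $1/(8qG^5)$ of the mass of $A$.

To prove the claim, normalize the mass of $A$ to 1 and put $\eta=1/(8qG)$. Let $\ell_1<\dots<\ell_R$ represent the forms of $\mathcal L$ up to equality on $A_0$, and put $\ell_0=-\infty$ and $\ell_{R+1}=\infty$. Each $t\in T$ divides $A$ into the *slots*
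$$\{z\in A:\ \ell_i(z)\le t<\ell_{i+1}(z)\},\qquad i=0,\dots,R.$$
A slot is *light* if its mass is less than $\eta$, and *heavy* otherwise.

Suppose first that for every $t$ the light slots have total mass at most $1/(2q)$. Removing them all leaves mass at least $1/2$. Each $t$ has at most $1/\eta$ heavy slots. On the remaining points, all signs in (i) are therefore determined by the signs of the at most $2q/\eta$ functions $\ell_i-t$ that bound heavy slots. Since $z$ ranges in an affine space of dimension $p$, these have at most $(4q/\eta+1)^p$ sign vectors. The sign vector of largest mass gives (i).

Suppose now that for some $t$ the light slots have total mass greater than $1/(2q)=4G\eta$. Go through the slots $1,\dots,R-1$ in order and divide them into runs, closing a run as soon as its light slots have total mass at least $\eta$. The light mass of a completed run is less than $2\eta$, and less than $3\eta$ lies outside the completed runs. So there are at least $G$ completed runs.

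Each run has the form $\{z\in A:a(z)\le t<a^+(z)\}$ with $a,a^+\in\mathcal L$, and its length $a^+-a$ belongs to a scale. As there are fewer than $G/4$ scales, three runs have lengths belonging to the same scale $\gamma$. Let $a,a^+$ be the ends of the first of these, and let $e$ be the lower end of the third. The second run lies between them, so
$$e\ge a^++\gamma .\tag{2}$$

On the first run the integer $u=\lfloor G^2(t-a(z))/\gamma(z)\rfloor$ lies in $[0,G^4)$. It is constant on a subset $A_1$ of mass at least $\eta/G^4$. Put $\lambda_1=G^2a+u\gamma$. In the same way the third run yields a subset $A_2$ of mass at least $\eta/G^4$ and a form $\lambda_2=G^2e+u'\gamma$ with $0\le u'<G^4$. Both forms have coefficients of absolute value at most $3CG^4\le G^5$, and
$$0\le G^2t-\lambda_i(z)<\gamma(z)\qquad\text{for }z\in A_i,\ i=1,2.\tag{3}$$
Hence $\|\lambda_i\|_{A_i,\gamma}\le1$.

The inequality $u\gamma\le G^2(a^+-a)$ holds on $A_1$, so by (1) it holds on all of $A_0$. Thus $\lambda_1\le G^2a^+$, and clearly $\lambda_2\ge G^2e$. Take $z\in A_1$ and $z'\in A_2$. Since $t<a^+(z)$ and $e(z')\le t$, inequality (2) gives
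$$\lambda_2(z)\ge G^2t+G^2\gamma(z),\qquad \lambda_1(z')\le G^2t-G^2\gamma(z').$$
Together with (3) this yields
$$\big(\lambda_1(z)-\lambda_1(z')\big)+\big(\lambda_2(z)-\lambda_2(z')\big)\ \ge\ (G^2-1)\big(\gamma(z)+\gamma(z')\big).$$
So $\|\lambda_i\|_{A,\gamma}\ge(G^2-1)/2>G^2/4$ for $i=1$ or $i=2$. The passage from $A$ to this $A_i$ is a refinement as in (ii). The claim is proved.

*Descending the tree.* Start at the root with $A=A_0$. Suppose that all leaves in $A$ lie below an inner node with batch $S$. Apply the claim to $T=\bigcup_{x\in S}T(x)$, with $q=C^{O(1)}$. As long as (i) fails, replace $A$ by the refinement from (ii). When (i) holds, replace $A$ by the subset given there. By Lemma 2, all its leaves induce the same dichotomy on $S$, so they lie below one child. Continue at this child.

After some number $K$ of inner nodes, $A$ consists of a single leaf. We have used (i) exactly $K$ times and (ii) at most $64N^2$ times in total. The mass of the leaf is therefore at least
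$$2^{-O(C^2\log C)}\cdot C^{-O(N^2)}\cdot C^{-O(pK)} .$$
Taking logarithms completes the proof. $\square$

The next lemma holds for arbitrary function classes, subject to the usual measurability conditions. Combining shattered trees with one-inclusion prediction is an idea of [5, 4]. We add an integer potential, in the manner of Littlestone [8], to obtain a bound that is uniform over all tasks.

We use the following result of Haussler, Littlestone and Warmuth [6]. If $U$ is finite and $W\subseteq\{0,1\}^U$ has VC dimension at most $\Delta$, then there is a rule that predicts $y(x)$ from $x$ and the restriction of $y$ to $U\setminus\{x\}$, and that for each $y\in W$ errs at no more than $\Delta$ points $x\in U$. We fix such a rule, for the least possible $\Delta$, for every pair $(U,W)$.

**Lemma 5** *Let $V\ge1$ and $E\ge0$ be integers. Suppose that every finite shattered tree for $\mathcal F$ has a path from the root to a leaf with $\sum_i(|S_i|-V)\le E$. Then there is a learner that on every task satisfies $\varepsilon(m)\le(16V+b_{\lfloor\log m\rfloor})/m$ for all $m\ge1$, with $b_k\ge0$ and $\sum_kb_k\le48E$.*

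**Proof.** For a nonempty class $\mathcal H\subseteq\mathcal F$ let $\Phi(\mathcal H)$ be the maximum, over all finite shattered trees for $\mathcal H$, of the minimum of $\sum_i(|S_i|-V)$ over the paths from the root to a leaf. The tree with one node has value 0. So $\Phi(\mathcal H)$ is an integer between $0$ and $E$, and it is monotone in $\mathcal H$.

For a dichotomy $y$ let $\mathcal H_y$ be the set of functions in $\mathcal H$ that agree with $y$. For a finite set $U$ and an integer $j\ge0$ put
$$W(\mathcal H,U,j)=\{y\in\{0,1\}^U:\ \mathcal H_y\ne\emptyset,\ \Phi(\mathcal H_y)\ge\Phi(\mathcal H)-j\}.$$
This set has VC dimension at most $V+j$. Indeed, if it shatters $S\subseteq U$, then by monotonicity $\Phi(\mathcal H_y)\ge\Phi(\mathcal H)-j$ for every dichotomy $y$ of $S$. Attaching optimal trees for these classes to a root with batch $S$ shows that $\Phi(\mathcal H)\ge|S|-V+\Phi(\mathcal H)-j$.

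Let $x_1,x_2,\dots$ be the random inputs. Let $\mathcal F_n$ be the set of functions consistent with the first $n$ examples, and put $\varphi_n=\Phi(\mathcal F_n)$. This sequence is nonincreasing. Fix $k\ge2$ and put $a=2^{k-2}$. For $2a<n\le4a$ we define a hypothesis $g_n$ from the first $n-1$ examples. If $x$ is one of $x_{a+1},\dots,x_{n-1}$, then $g_n(x)$ is its known label. Otherwise $g_n(x)$ is the prediction of the rule for
$$U=\{x_{a+1},\dots,x_{n-1},x\}\quad\text{and}\quad W(\mathcal F_a,U,\varphi_a-\varphi_{n-1}).$$

Suppose that $g_n$ errs at $x=x_n$. Then either $\varphi_n<\varphi_{n-1}$, or $x_n$ occurs only once among $x_{a+1},\dots,x_n$ and the rule for $W(\mathcal F_a,U,\varphi_a-\varphi_n)$ errs at $x_n$. The first event occurs for at most $\varphi_a-\varphi_{4a}$ values of $n$.

For the second event, condition on $x_1,\dots,x_a$ and on the multiset of $x_{a+1},\dots,x_n$. This fixes $U$, $\varphi_n$ and the set $W(\mathcal F_a,U,\varphi_a-\varphi_n)$, which contains the dichotomy induced by the target. The input $x_n$ is a uniformly random one of the $n-a>a$ entries of the multiset. So the second event has conditional probability at most $(V+\varphi_a-\varphi_n)/a$.

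Let $\delta_k$ be the expectation of $\varphi_a-\varphi_{4a}$. We have shown that the expected errors of the $2a$ hypotheses $g_n$ sum to at most $2V+3\delta_k$. For $4a\le m<8a$ the learner returns their majority vote. Its error is at most twice their average error, so
$$\varepsilon(m)\le\frac{2V+3\delta_k}{a}\le\frac{16V+24\delta_k}{m}.$$
By telescoping, $\sum_{k\ge2}\delta_k\le2E$. Put $b_k=24\delta_k$ for $k\ge2$. For $m<4$ the bound is trivial with $b_0=b_1=0$. $\square$

**Proof of Theorem 1.** By Lemma 4, the hypothesis of Lemma 5 holds with $V=O(p\log C)$ and $E=O(C^2\log C)$.

It remains to see that the learner is measurable. In the definition of $\Phi$, a node whose batch has size at most $V$ can be replaced by one of its subtrees, and the resulting tree can be cut off at height $E$. As batch sizes are bounded, finitely many shapes of trees suffice. The network output is a semialgebraic function of the parameters and the finite input times, so by quantifier elimination $\varphi_n$ is a semialgebraic function of the examples. Finally, we order $U$ lexicographically and let the prediction rule depend only on the resulting set of binary vectors. $\square$

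The same bound holds for analog coding of the output. Here the value of the network is the firing time of its output node, clipped to $[0,1]$, and a silent output node gives the value 1.

**Theorem 6** *With analog coding of the output, the bound of Theorem 1 holds for the expected absolute error of a randomized learner.*

**Proof.** For each network function $f$ consider the function that maps $(x,y)$, with $y\in[0,1)$, to 1 if $f(x)>y$ and to 0 otherwise. Lemma 2 holds for these functions when $y$ is counted as one more input time. Hence the proof of Theorem 1 applies to them. The learner attaches an independent uniform $y$ to each example, obtains a hypothesis $g(x,y)$, and returns $\int_0^1g(x,y)\,dy$. Its absolute error at $x$ is at most the measure of the set of $y$ for which $g(x,y)$ is wrong. $\square$

The numbers $b_k$ in Theorem 1 tend to zero, and at most $C^2/p$ of them exceed $c\,p\log C$. Summing the bound over $m$ gives the last of the following statements.

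**Corollary 7** *A network with step pulses, $C$ connections and $p\ge1$ programmable delays has learning coefficient $O(p\log C)$. On every task, the learner of Theorem 1 has error $O(p\log C/m)$ for all $m\ge1$ outside at most $C^2/p$ intervals $[2^k,2^{k+1})$. Its expected number of mistakes in $M$ predictions is $O(C^2\log C+p\log C\log M)$.*

## 3. Lower Bounds

We now show that the coefficient in Theorem 1 cannot be improved, and that the theorem fails for sloped pulses. In both results the delays are the only programmable parameters, and all of these lie on connections leaving input nodes. We write $c_0$ for a sufficiently large absolute constant.

**Theorem 8** *For $C\ge c_0$ and $1\le p\le C/2$ there is a network of constant depth with rectangular pulses, at most $C$ connections and $p$ programmable delays whose learning coefficient is $\Omega(p\log C)$.*

**Theorem 9** *Let $h$ be any sloped pulse. For $c_0\le D\le C/c_0$ and $1\le p\le C/2$ there is a network with pulse $h$, depth at most $D$, at most $C$ connections and $p$ programmable delays whose learning coefficient is $\Omega(pD\log(C/D))$.*

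Both theorems follow from two lemmas. The first uses the method of choosing a target at random from [1, 5]; see [4] for a stronger version of its first part. Call a shattered tree *$\Delta$-regular of height $K$*, where $K\le\infty$, if all batches have size $\Delta$ and all maximal paths have $K$ batches.

**Lemma 10** *Suppose that $\mathcal F$ has a $\Delta$-regular shattered tree of height $K$. If $K=\infty$, then $\Gamma\ge\Delta/24$. If $K<\infty$ and $M\ge(2\Delta)^K$, then every learner makes at least $K\Delta/24$ expected mistakes in $M$ predictions on some task.*

**Proof.** Choose a path by independent uniformly random dichotomies, and a target that agrees with it. Put $\rho=1/(2\Delta)$. Give the $k$-th batch of the path the probability $(1-\rho)\rho^{k-1}$, except that a last batch gets $\rho^{K-1}$. Within each batch use the uniform distribution. Examples can then be generated by drawing pairs (batch number, position) independently of the path.

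Let $m\le m_k=\rho^{-k}/6$ and fix a position in batch $k$. The probability that one of $m$ examples comes from this position or from a later batch is at most $m(\rho^{k-1}/\Delta+\rho^k)\le1/2$. If none does, the label at this position is a fair bit independent of the sample and of the input at this position. Let $e_k(m)$ be the contribution of batch $k$ to $\varepsilon(m)$. Since the batch has probability at least $\rho^{k-1}/2$, the average of $e_k(m)$ over the paths is at least
$$\rho^{k-1}/8=\Delta/(24m_k).$$

For finite $K$, summing over $k$ and over $0\le m\le m_k$ gives the second assertion. For $K=\infty$, the random variables $\lfloor m_k\rfloor\,e_k(\lfloor m_k\rfloor)$ are bounded by $\Delta/3$ and have means at least $\Delta/24-o(1)$. By the reverse Fatou lemma, their upper limit is at least $\Delta/24$ on some path. $\square$

The second lemma uses bit extraction as in [3, 10, 12], with several bits per stage as in [2]. The additional requirement is that a single network must extract bits at many time scales.

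**Lemma 11** *Let $p,L,r\ge1$ be integers and $B=2^r$. In each of the following cases there is a network of depth $O(L)$, with $p$ programmable delays and all other parameters fixed, that has a $pLr$-regular shattered tree.*

*(a) The pulse is any sloped pulse, there are $p+O(LB)$ connections, and the tree has infinite height.*

*(b) The pulse is rectangular, $L=1$, there are $p+O(B)$ connections, and the tree has infinite height.*

*(c) The pulse is rectangular, there are $p+O(KLB)$ connections, and the tree has a prescribed finite height $K$.*

**Proof.** By scaling the weights we may assume that $\max h=1$. Each node has a nominal firing time, and its *offset* is its actual firing time minus the nominal one. Fixed delays let us arrange the nominal arrival times at a node in any relative position. We first describe four gates, which work whenever the offsets of their predecessors are small enough. Thresholds are 1 unless stated otherwise.

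A *relay* has weights 1 and equal nominal arrival times. If exactly one predecessor fires, the relay fires with the same offset. We also use relays to avoid parallel connections.

A *veto* copies one spike like a relay, unless one of its control nodes fires. Control nodes are connected with weight $-1$. For a sloped pulse, the inhibition nominally arrives $\tau/2$ after the excitation. It is then active at the only moment at which the excitation reaches 1. For the rectangular pulse, each control node sends two inhibitory pulses, nominally $1/3$ before and $1/3$ after the excitation. Together they cover it.

A *comparator* receives two spikes with offsets $y\ne y'$ and fires if and only if $y<y'$. Its own offset tends to zero with $y$ and $y'$. For the rectangular pulse, take threshold 2 and pulses of weight 1 arriving at $y+1$ and $y'$. For a sloped pulse, take the potential
$$h(t-y)+\big[h(t-y-\tau/2)-h(t-y'-\tau/2)\big].$$
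Since $h$ is uniformly continuous, the bracket tends to zero uniformly with $y$ and $y'$. So the threshold can be reached only at times tending to $\tau$. At such times both pulses in the bracket are strictly rising, and the bracket has the sign of $y'-y$. The first term is at most 1 and equals 1 at $t=y+\tau$. Hence the node fires exactly if $y<y'$.

An *affine gate*, which we use only for sloped pulses, has potential $2\sum_i\alpha_ih(t-y_i)$ with $\sum_i\alpha_i=1$. If all $y_i$ vanish, it fires at the time $t_0\in(0,\tau)$ with $h(t_0)=1/2$, and $h'(t_0)>0$. By uniform continuity, small offsets create no crossing of the threshold before a neighbourhood of $t_0$. By the implicit function theorem, the gate fires with offset $\sum_i\alpha_iy_i+o(\max_i|y_i|)$.

*The reader.* We combine these gates into a module that works at a small scale $s>0$. It receives a spike with offset $u$ and a reference spike $v_0$ with offset 0. We assume that $u/s$ lies in $(0,1)$ at distance at least $B^{-L}/3$ from all multiples of $B^{-L}$.

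Stage $i=1,\dots,L$ uses $B+1$ *marks*, whose generation is described below. Mark $j\in\{0,\dots,B\}$ has the offset of $v_{i-1}$ plus $jsB^{-i}$, up to an error $o(s)$. For each $j<B$, one comparator tests whether $u$ is less than the offset of mark $j$, and another whether it is greater than that of mark $j+1$. A veto $v_{i,j}$ copies mark $j$ unless one of these two fires. A relay $v_i$ collects the nodes $v_{i,j}$.

The network is fixed, so the accumulated errors are $o(s)$. By induction on $i$, for all sufficiently small $s$ exactly one node $v_{i,j}$ fires in stage $i$, and $j$ is the $i$-th digit of $u/s$ in base $B$.

Each $v_{i,j}$ feeds the output relay through a further veto, which is controlled by an input node of its own. Let all these control inputs fire at time 0, except those of one stage $i$ for which a given binary digit of $j$ equals 1. In this way an input can query any one of the first $Lr$ binary digits of $u/s$. The module has depth $O(L)$ and $O(LB)$ connections. Unused nodes are omitted.

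*The tree.* The spike with offset $u$ comes from a relay with nominal arrival time 0. It is fed by $p$ input nodes through the programmable delays $d_1,\dots,d_p$. If only the $n$-th of them fires, at time $-a_n$, then $u=d_n-a_n$. The reference $v_0$ is an input node firing at time 0.

Choose $s_1$ small and put $s_{k+1}=s_kB^{-L}/3$. With a tree node at level $k$ we associate intervals $[a_n,a_n+s_k]$ for $n=1,\dots,p$. At the root, which has level 1, all $a_n$ are 0. The batch of the node consists of the $pLr$ inputs that query the first $Lr$ binary digits of the numbers $(d_n-a_n)/s_k$. A dichotomy of the batch selects for each $n$ a subinterval of length $s_kB^{-L}$. The corresponding child receives the closed middle thirds of these subintervals.

Along any path the intervals are nested. Delays chosen in their intersections satisfy the assumption of the reader at every level and realize all dichotomies on the path. So the tree is shattered, provided that the marks are available at the scales $s_k$.

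*The marks.* In case (a), an additional input node fires with offset $s=s_k$. Mark $j$ of stage $i$ is an affine gate applied to $v_{i-1}$, this node and $v_0$, with coefficients $1$, $jB^{-i}$ and $-jB^{-i}$. One reader thus serves all scales.

In case (b) there is only one stage, and its marks are input nodes firing at the times $js_k/B$.

In case (c) we use $K$ readers that share the two incoming spikes and the output relay. In the $k$-th reader, the marks of stage $i$ are obtained from $v_{i-1}$ by the additional fixed delays $js_kB^{-i}$. An input at level $k$ fires all control inputs of the other readers. These readers need not extract correct digits. However, each of their gates either is silent or inherits the offset of a predecessor, apart from the shifts at the marks. So all their offsets lie in $[0,2s_1]$, and their final vetoes keep them from reaching the output. $\square$

**Proof of Theorems 8 and 9.** For Theorem 8, use Lemma 11(b) with $B=\Theta(C)$. For Theorem 9, use Lemma 11(a) with $L=\Theta(D)$ and $B=\Theta(C/D)$. The constants can be chosen so that the bounds on depth and connections are met. The batches have size $\Omega(p\log C)$ and $\Omega(pD\log(C/D))$, respectively, and Lemma 10 applies. $\square$

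Finally, we determine the total number of mistakes for rectangular pulses up to factors logarithmic in $C$. Let $\mathrm{Mis}(C,D,M)$ be the minimax expected number of mistakes in $M$ predictions, maximized over all networks with rectangular pulses, at most $C$ connections and depth at most $D$.

**Corollary 12** *Let $c_0\le D\le C/c_0$ and $M\ge C^3$, and put*
$$Q=C\cdot\min\{D\log M,\ C+\log M\}.$$
*Then $\mathrm{Mis}(C,D,M)$ is $O(Q\log C)$ and $\Omega(Q/\log C)$.*

**Proof.** The VC dimension bound $O(CD\log(CD))$ of [12] and the learner of [6] give $O(CD\log C\log M)$ mistakes. Corollary 7 gives $O(C\log C\,(C+\log M))$. This proves the upper bound.

For the lower bound take $p=\lfloor C/2\rfloor$ and $K_0=\lfloor\log M/(3\log C)\rfloor\ge1$. The trees of Lemma 11 have $2\Delta\le C^3$, so Lemma 10 applies to every height $K\le K_0$. The tree of part (b), with $B=\Theta(C)$ and cut off at height $K_0$, forces $\Omega(C\log M)$ mistakes. Part (c), with $B=2$, $L=\Theta(D)$ and $K=\min\{K_0,\Theta(C/D)\}$, forces $\Omega(C\min\{D\log M/\log C,\ C\})$ mistakes. The larger of these two bounds is $\Omega(Q/\log C)$. $\square$

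Up to logarithmic factors, then, each doubling of the number of examples can cost $CD$ mistakes, as the VC dimension predicts. With rectangular pulses this can happen only about $C/D$ times on any one task. With sloped pulses it can happen infinitely often.
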